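# LOWERING THE SQUARE ROOT EXPONENT OF PARALLEL SEMIDEFINITE OPTIMISATION WOULD SPEED UP EVERY CIRCUIT, WHATEVER ITS MEMORY

Claude

*Autonomous unpublished manuscript*

Started on the central path with duality gap $n$, interior point methods solve a semidefinite problem of order $n$ to unit accuracy in about $\sqrt n$ iterations. We show that any Boolean circuit with $N$ gates, of arbitrary width and wiring, can be converted in polylogarithmic parallel time into such a problem of order $\mathcal O(N^{2+\eta})$, for every fixed $\eta>0$. Consequently, a method with $\mathcal O(n^{1/2-\gamma})$ iterations, each of parallel time $n^{o(1)}$ and polynomial work, would evaluate every circuit in parallel time $\mathcal O(N^{1-\gamma})$. This applies to any kernel function or search direction. The reduction also transfers bounds on space, and on depth with unlimited work. The resulting lower bounds are conditional, and they concern semidefinite rather than linear optimisation.

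## 1. INTRODUCTION

Consider the semidefinite optimisation problem

$$(P)\qquad \min\{\operatorname{tr}X:\ \operatorname{tr}(A_iX)=b_i\text{ for all }i,\ X\succeq0\}$$

and its dual

$$(D)\qquad \max\Big\{b^Ty:\ \sum_i y_iA_i+S=I,\ S\succeq0\Big\}.$$

We call $(P)$ a *centred problem of order $n$* if the $A_i$ are linearly independent symmetric $n\times n$ integer matrices with entries in $[-n,n]$, and $b_i=\operatorname{tr}A_i$. Then $X=S=I$ is the point of the central path with $\mu=1$, and its duality gap is $n$. This is the matrix form of the start $x=s=e$ used in linear optimisation. To *solve* a centred problem will mean to estimate its optimal value with error less than one. A feasible pair with gap at most one is enough.

Small-update methods reach gap $\varepsilon$ in $\mathcal O(\sqrt n\log(n/\varepsilon))$ iterations [1, 18]. Large-update methods, which reduce $\mu$ by a constant factor at a time, are much faster in practice, and kernel functions were introduced to improve their analysis. Peng, Roos and Terlaky [21] obtained $\mathcal O(\sqrt n\log n\log(n/\varepsilon))$ iterations for linear and semidefinite optimisation. For linear optimisation, Amini and Peyghami [4] obtained $\mathcal O(q\sqrt n(\log n)^{1+1/q}\log(n/\varepsilon))$ from kernels with an exponential barrier term. All these bounds contain $\sqrt n$, so they remain far from the observed iteration counts. We ask what a smaller exponent would imply.

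We measure parallel computation by Boolean circuits of bounded fan-in, uniform unless stated otherwise. *Parallel time* is depth and *work* is size. Matrix products and linear solves on numbers of polynomial length take polylogarithmic parallel time and polynomial work. An input circuit has gates of fan-in at most two, listed in topological order, and its input bits count as constant gates.

**THEOREM 1.1.** *Fix $\eta>0$. In polylogarithmic parallel time and polynomial work, a circuit with $N$ gates can be converted into an integer $n_0$ and a centred problem of order $n=\mathcal O(N^{2+\eta})$. The optimal value is $n_0$ if the circuit outputs $1$, and at least $n_0+2$ if it outputs $0$.*

**COROLLARY 1.2.** *Fix $\sigma,\eta>0$.*

(i) *If centred problems can be solved in parallel time $\mathcal O(n^\sigma)$ with polynomial work, then all circuits with $N$ gates can be evaluated in parallel time $\mathcal O(N^{2\sigma+\eta})$ with polynomial work.*

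(ii) *If they can be solved in depth $\mathcal O(n^\sigma)$, with unlimited work and even nonuniformly, then every Boolean function with a circuit of size $N$ has a circuit of depth $\mathcal O(N^{2\sigma+\eta})$.*

(iii) *If they can be solved in space $\mathcal O(n^\sigma)$, then all circuits with $N$ gates can be evaluated in space $\mathcal O(N^{2\sigma+\eta})$.*

*In particular, let $0<\gamma<1/2$. Unless all circuits can be evaluated in parallel time $\mathcal O(N^{1-\gamma})$ with polynomial work, no method solves every centred problem in $\mathcal O(n^{1/2-\gamma})$ iterations of parallel time $n^{o(1)}$ and polynomial work each.*

Any preprocessing is counted among the iterations. Since a large-update method makes only $\mathcal O(\log n)$ updates here, the same exponent applies to its most expensive outer iteration.

The best general depth reduction known to us is $\mathcal O(N/\log N)$, due to Paterson and Valiant [20]. By (ii), any $\sigma<1/2$ would improve it by a power of $N$. By (iii), any $\sigma<1/4$ would improve Williams' space bound $\sqrt N(\log N)^{\mathcal O(1)}$ [27].

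It is essential that the order in Theorem 1.1 does not depend on the width, or memory, of the circuit. A computation of length $N$ on $w$ bits already has depth $\mathcal O(w\log N)$ and needs little space, so (ii) and (iii) have no content for narrow circuits. In (i), the lower bound needs only that *some* family of circuits has no polynomial parallel speed-up.

Lower bounds such as those of Todd and Ye [26] and Allamigeon, Gaubert and Vandame [2] are unconditional, but they restrict the directions or the trajectory. The recent long-step method for linear optimisation in [13] has logarithmically many outer iterations and a sequential inner solver. The semidefinite method of [24] replaces $n$ by the number of constraints, which exceeds $n$ in our instances.

Approximate linear programming is P-hard [16, 23]. However, the usual gate-by-gate relaxation can amplify a violation exponentially (see [11, Section 2]), so it does not give hardness within $\mathcal O(\log n)$ barrier updates. The closest earlier work controls this growth with codes: the refereed games of Feige and Kilian [9], and the no-signalling proofs from which Kalai, Raz and Regev [14] obtain hard linear programs of quasipolynomial size. Reductions that preserve a parallel exponent were introduced by Condon [7], who measured random access time where we measure circuit size. In the other direction, Feder, Megiddo and Plotkin [8] used interior point methods to parallelise certain nonexpansive networks.

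Our construction divides the computation into a tree of time windows. Each window receives one moment matrix, which compares fingerprints of its memory at different times. A window of length $w$ may contribute an error of about $w/N$, and we achieve this with a matrix of order about $Nw$. Every level of the tree therefore has total order about $N^2$.

Section 2 fixes the notation and rearranges the circuit. Section 3 constructs codes whose distance has a short sum of squares proof. Section 4 builds the fingerprints and estimates their behaviour. Section 5 bounds the growth of the error and proves the theorem, and Section 6 concludes.

## 2. PRELIMINARY

Logarithms are to base two. We write $[\,\cdot\,]$ for the indicator of a statement and $\operatorname{avg}$ for a uniform average.

Let $x$ range over a finite vector space over $\mathbb F_2$, with characters $\chi_u(x)=(-1)^{u\cdot x}$. For a set $C$ of vectors, let $V(C)$ be the real span of $\{\chi_u:u\in C\}$. Then $V(C)V(L)\subseteq V(C+L)$.

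For real functions $f,g$, we write $f\preceq_C g$ if $g-f$ is a sum of squares of members of $V(C)$. This relation survives enlargement of $C$. It also survives a linear substitution for $x$, with $C$ replaced by its pull-back. We use three rules.

- **(R1)** If $f\le g$ pointwise and both depend only on the linear forms in a subspace $C$, then $f\preceq_C g$. Indeed, $\sqrt{g-f}\in V(C)$.
- **(R2)** A positive semidefinite quadratic form in members of $V(C)$ is a sum of squares from $V(C)$.
- **(R3)** If $f\preceq_C g$ and $\varphi$ is an average of $\{0,1\}$-valued members of $V(L)$, then $\varphi f\preceq_{C+L}\varphi g$.

A linear functional $\mathcal E$ is *positive on $R$* if $\mathcal E[f^2]\ge0$ for all $f\in V(R)$. Equivalently, its moment matrix $(\mathcal E[\chi_{u+u'}])_{u,u'\in R}$ is positive semidefinite, as in [15]. If $\mathcal E$ is positive on $W+C$, then

$$(1)\qquad g\preceq_C g',\quad f\in V(W)\quad\Longrightarrow\quad \mathcal E[gf^2]\le\mathcal E[g'f^2].$$

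A family $\Gamma$ in $\mathbb F_2^r$ is *$\lambda$-biased* if every nontrivial character has average at most $\lambda$ in absolute value on $\Gamma$. Averaging over translations by $\Gamma$ then has norm at most $\lambda$ on functions of mean zero. We use the powering construction of [3].

**LEMMA 2.1.** *For $r\ge1$ and $0<\lambda<1$, there is an explicit $\lambda$-biased family in $\mathbb F_2^r$ of size at most $(2r/\lambda)^2$, indexed by a vector space over $\mathbb F_2$.*

Fix $\alpha\in(0,1/2)$, put $b=\lceil9/\alpha\rceil$, and fix an integer $s\ge2$ with

$$(2)\qquad (2s+3)(s+1)\le2(1+\alpha)s(s-1).$$

Implied constants may depend on $\alpha$, and $N$ is assumed large in terms of $\alpha$. Let $\kappa$ be the least power of two that is at least $\log\log N$, and set

$$\lambda=\kappa^{-s},\qquad \nu=\lambda^{s-1},\qquad \tau=\lambda^{2s}/\kappa,\qquad a_0=\tau^{-b},\qquad Q=a_0/\tau.$$

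Let $K$ be the field with $Q$ elements. Let $k$ be the first of the numbers $a_i=a_0^{2^i}$ that is at least $N^\alpha$. Put $m=\lceil\log_kN\rceil+1$ and $T=k^m$. Then

$$N^\alpha\le k\le N^{2\alpha},\qquad m=\mathcal O(1),\qquad kN\le T\le k^2N.$$

A *program* acts on an array of one-bit cells, initially zero. Each instruction writes into a fixed cell a Boolean function of at most two fixed cells. An interval of length $k^j$ is *aligned* if it belongs to the partition into consecutive intervals of that length.

The next lemma gives a form of the block-respecting computations of [10] at all scales at once. It uses buffers in the manner of [5].

**LEMMA 2.2.** *The circuit can be converted, in polylogarithmic parallel time and polynomial work, into a program of $T$ instructions whose last instruction writes the output. For $0\le j\le m$, any $k^j$ consecutive instructions touch at most $k^2$ aligned memory segments of length $k^j$.*

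PROOF: Number the gates from zero, with the output last. Call an aligned interval of $k^i$ gates an $i$-interval. For $0\le i\le m-2$, give every $i$-interval a buffer of $2k^i$ cells. Store the buffers of each level consecutively, in order. Process each gate $g$ in turn as follows.

1. For $i=m-2,\dots,1$, check whether $g$ begins an $i$-interval. If so, read that interval's buffer from left to right. Append each stored wire value to the buffer of the $(i-1)$-interval that contains the wire's head.
2. Evaluate $g$ from its own buffer into a scratch cell.
3. For each wire from $g$ to $g'$, append the scratch value to the buffer of the largest interval containing $g'$ but not $g$.

Every value reaches its gate in time. Each buffer is filled in the order in which its wires left their tails, so all addresses can be computed by sorting and counting. There are at most $2mN\le T$ instructions. Pad the program by copying the scratch cell onto itself.

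A window of $k^j$ instructions concerns at most $k^j$ consecutive gates. While $g$ is processed, the level $i$ buffers in use belong to the $(i+1)$-interval of $g$.

If $i<j$, these buffers lie within $6k^j$ consecutive cells. If $i\ge j$, there are at most $2k$ of them. In each one the window writes one run and reads one run of at most $2k^j$ consecutive cells. Hence $\mathcal O(km)\le k^2$ segments are touched. □

## 3. A FAMILY OF CERTIFIED CODES

A *code* on $K^a$ is a family of $K$-linear forms $(\ell_\xi)_{\xi\in\Xi}$, indexed by a vector space $\Xi$ over $\mathbb F_2$. For a message $w\in K^a$, put

$$\pi_\xi=[\ell_\xi(w)=0],\qquad \beta=\operatorname{avg}_\xi\pi_\xi,\qquad \omega=1-\beta.$$

Note that $\beta\omega=\operatorname{avg}_\xi(\pi_\xi-\beta)^2$ is the variance of $\pi_\xi$ over $\xi$. We speak of a *$(\tau,\Lambda)$-code with certificate $C$* if $0\in C$, all $\pi_\xi$ lie in $V(C)$, and

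$$(3)\qquad \beta\omega\preceq_C\tau\omega,\qquad [w_i\ne0]\preceq_C\Lambda\omega\quad(1\le i\le a).$$

The first relation has the form of Ozawa's certificate for a spectral gap [19]. The second makes the code injective, so $|\Xi|\ge a$.

We alternate tensor products with distance amplification, as in [17]. The amplification is a derandomised squaring [22].

**LEMMA 3.1.** *The $l$th tensor power of a $(\tau,\Lambda)$-code with certificate $C$ is an $(l\tau,\Lambda^l)$-code with a certificate of size at most $l(2|\Xi|)^{l-1}|C|$.*

PROOF: The message is an array with $l$ axes. A *fibre* is a vector in $K^a$ obtained by keeping one axis and applying, along each other axis, a coordinate form or some $\ell_\xi$. There are at most $l(2|\Xi|)^{l-1}$ fibres. Take the union of the pull-backs of $C$ under all of them.

The variance of a function of $z\in\Xi^l$ is at most the sum, over the $l$ axes, of its average variance along that axis. This Efron–Stein inequality compares two quadratic forms in the values $\pi_z$, so (R2) applies. By (3) for the fibres, each of the $l$ terms is $\preceq\tau\omega$.

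For the second relation, replace the $l$ coordinate forms that define an entry by code forms, one axis at a time. Each replacement costs a factor $\Lambda$. □

**LEMMA 3.2.** *A $(2\tau,\Lambda)$-code with index space $\Xi$ and certificate $C$ yields a $(\tau,2\Lambda)$-code on the same messages, with*

$$|\Xi'|\le4\tau^{-6}|\Xi|\log^2|\Xi|,\qquad |C'|\le\big(|C|+Q^2|\Xi'|\big)Q^2|\Xi'|.$$

PROOF: Let $\Gamma$ be a $\tau^2$-biased family in $\Xi$ from Lemma 2.1. Let $F$ be an additive subgroup of $K$ of size $\tau^{-2}$. Use the forms $\ell_\xi+t\ell_{\xi+p}$, with $(\xi,p,t)\in\Xi\times\Gamma\times F$.

For each pair $(\xi,p)$, take the subspace spanned by the bits of $\ell_\xi$ and $\ell_{\xi+p}$. Let $L$ be the union of these subspaces, and put $C'=(C\cup L)+L$.

Unless both symbols of a pair vanish, at most one $t$ gives zero. Thus (R1) gives

$$\tfrac12\omega\preceq_L\omega'\preceq_L2\omega,\qquad \beta'\preceq_L\operatorname{avg}_{\xi,p}\pi_\xi\pi_{\xi+p}+\tau^2.$$

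By (R2) and the bias of $\Gamma$, the last average is $\preceq_L\beta^2+\tau^2$. Using (R3) and $\beta\omega\preceq_C2\tau\omega$, we obtain, with certificate $C'$,

$$\beta'\omega'\preceq2\beta'\omega\preceq2\beta^2\omega+4\tau^2\omega\preceq12\tau^2\omega\preceq24\tau^2\omega'\preceq\tau\omega'.$$

The second relation in (3) follows from $\omega\preceq2\omega'$. □

**LEMMA 3.3.** *There is an explicit $(\tau,\Lambda)$-code on $K^k$ with $|\Xi|\le k^{1+\alpha}$, $\Lambda=k^{o(1)}$ and $|C|\le k^{21}$.*

PROOF: Begin with the Reed–Solomon code that evaluates polynomials of degree less than $a_0$ on $K$. By (R1), it is a $(\tau,2)$-code with a certificate of size $Q^{a_0}=N^{o(1)}$. Repeatedly take the tensor square and apply Lemma 3.2. After $i$ rounds the message length is $a_i$, and $2\Lambda_i=4^{2^i}=a_i^{o(1)}$.

Put $u=\log(1/\tau)$ and $r_i=\log|\Xi_i|$. Then $r_0=(b+1)u$ and

$$r_{i+1}\le2r_i+2\log r_i+4+6u.$$

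As long as $r_i\le2^i(b+9)u$, the right side is at most $2r_i+2i+7u$. Summing gives $2^{-i}r_i\le r_0+2+7u\le(b+9)u$, so the bound persists by induction. Hence $|\Xi_i|\le a_i^{1+\alpha}$.

Finally, $|\Xi_{i+1}|\ge|\Xi_i|^2\ge Q^2$, and the two lemmas give $|C_{i+1}|\le|C_i||\Xi_{i+1}|^5$. Therefore $|C_i|\le Q^{a_0}|\Xi_i|^{10}$, which is at most $k^{21}$ when $a_i=k$. □

We fix this code from now on.

## 4. FINGERPRINTS AND THEIR BEHAVIOUR

### 4.1. BLOCKS AND INDEX SETS

Introduce a bit $x_t$ for each instruction $t=1,\dots,T$. At any moment, the *label* of a cell is $x_t$ if instruction $t$ was the last to write it. A cell that has not been written has label $0$.

A *block* $B$ is a sequence of $k^l$ labels, with $l\le m+3$. Regard it as a message for the $l$th tensor power of our code, with the first axis corresponding to the least significant base $k$ digit of a position. For $z\in Z:=\Xi^{m+3}$, let $\ell_z^B$ be its symbol at $(z_1,\dots,z_l)$. Define the functions $\pi_z^B$, $\beta_B$ and $\omega_B$ of $x$ as in Section 3.

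A *node* of level $j$ is an aligned window of $k^j$ instructions. The nodes form a $k$-ary tree. For such a node $v$, concatenate the aligned segments of length $k^j$ that it touches, and pad with zeros to length $k^{j+2}$. The labels before and after the window give blocks $B_v$ and $B'_v$.

If $j\ge1$, number the children $c=1,\dots,k$. Put $P_0=B_v$. Let $P_c$ be the concatenation of $B_v,B'_1,\dots,B'_c$, padded to length $k^{j+3}$. The *blocks of $v$* are $B_v$ and $B'_v$ and, if $j\ge1$, all $B_c$, $B'_c$ and $P_c$. There are at most $3k+2$ of them.

For $j\ge1$, a *piece* is an aligned subblock of length $k^{j-1}$. We say that $P$ *covers* $B$ if every nonzero piece of $B$ is a piece of $P$. A segment of this length either is untouched since the start of $v$, or is as the last child that touched it left it. Hence

$$(4)\qquad P_{c-1}\text{ covers }B_c,\qquad P_c\text{ covers }P_0,\dots,P_{c-1},\qquad P_k\text{ covers }B'_v.$$

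**LEMMA 4.1.** *For a node $v$ of level $j$, there is an explicit set $C_v^0$ of size $\mathcal O(k^{22}|\Xi|^{j+3})$ with the following properties. For all blocks $B,P$ of $v$, we have $\pi_z^B\in V(C_v^0)$ and, with certificate $C_v^0$,*

(i) *$\beta_B\omega_B\preceq\lambda^{2s}\omega_B$, and $x_t\preceq\Lambda^{m+3}\omega_B$ for each label $x_t$ of $B$;*

(ii) *$\omega_B\preceq k^6\omega_P$ if $j\ge1$ and $P$ covers $B$;*

(iii) *$\omega_{P_c}\preceq\omega_{P_{c-1}}+\omega_{B'_c}$ if $j\ge1$.*

*If $v$ is a leaf, then $V(C_v^0)$ contains all functions of the at most four variables in $B_v$ and $B'_v$.*

PROOF: Include the certificate of Lemma 3.1 for each block. Since $(m+3)\tau\le\lambda^{2s}$, this gives (i).

The symbol $\ell_z^B$ is a linear combination of the symbols of the at most $k^4$ pieces $F$ of $B$. Apply the union bound to its successive partial sums. Each step involves two symbols, so by (R1) it needs a subspace of size at most $Q^2$. Including these subspaces gives $\omega_B\preceq\sum_F\omega_F$.

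If $F$ is a piece of $P$, replace the at most four coordinate forms that select it, as in Lemma 3.1. This gives $\omega_F\preceq\Lambda^4\omega_P$, and (ii) follows.

For (iii), note that $\ell_z^{P_c}$ is a linear combination of $\ell_z^{P_{c-1}}$ and $\ell_z^{B'_c}$, and use (R1) again. A leaf needs at most $16$ further vectors. Adding the sizes gives the stated bound. □

The fingerprints use Ta-Shma's wide replacement walk [25], whose codes were studied with sums of squares in [12]. As in quantum fingerprinting [6], they enter our estimates through their squares.

Let $\Gamma_1$ be a $\lambda^s$-biased family in $Z$. Put $Y=\Gamma_1\times K\times\Gamma_1$, regarded as a vector space over $\mathbb F_2$ through the indexing of $\Gamma_1$. Let $\Gamma_2$ be a $\lambda$-biased family in $Y^s$, of size $d$. By Lemma 2.1, $|Y|$ is polylogarithmic in $N$ and $d\le\kappa^{2s+3}$. So (2) gives

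$$(5)\qquad d^{s+1}\le\nu^{-2(1+\alpha)}.$$

An *array* $h$ has components $h(z,y)$, indexed by $Z\times Y^s$, each of which is a real function of $x$. We identify a single function of $x$ with the array whose components all equal it.

We use the following operators on arrays.

- $J$ averages over $(z,y)$, and $J_0$ averages over $y$ only.
- $G$ averages over translations of $z$ by $\Gamma_1$.
- $H$ averages over translations of $y$ by $\Gamma_2$.
- For a block $B$, $\Pi$ multiplies the component $(z,y)$ by $\pi_z^B$.
- For a block $B$ and $1\le i\le s$, writing $y_i=(p,\zeta,p')$,
$$(U_ih)(z,y)=(-1)^{\zeta\cdot\ell^B_{z+p}}\,h(z+p+p',y).$$

The dot is the inner product of bit strings. The sign is a character of $x$, and its average over $\zeta$ is $\pi^B_{z+p}$. Put

$$M_B=HU_1HU_2\cdots HU_sH.$$

For each $x$, these operators are real matrices. The transpose $M_B^{\mathsf T}$ has the same form, with the $U_i$ in reverse order and $p,p'$ interchanged.

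Let $D_j$ be the least integer with $\nu^{2D_j}\le k^{j-m-16}$. The *fingerprint* of $B$ at level $j$ is the function

$$\rho_B^{(j)}=JM_B^{D_j}1.$$

It is a convex combination of characters, and it does not depend on the node at which it is used.

Let $v$ have level $j$. Its *words* are the arrays

$$M_P^iM_B^{i'}1\quad\text{and}\quad(M_B^{\mathsf T})^{i'}(M_P^{\mathsf T})^i1\qquad(i+i'\le D_j+1),$$

where $B,P$ are blocks of $v$. An *extension* of a word is obtained by applying to it at most $4s$ of the operators $J_0,G,H,\Pi,U_i,U_i^{\mathsf T}$ belonging to one block of $v$.

Let $W_v$ index the characters that occur in components of extensions of words. Let $W_v^0$ do the same for extensions of the word $1$ only. All Fourier coefficients here are nonnegative, so no character is lost by cancellation. Put

$$C_v=C_v^0\cup W_v^0,\qquad R_v=W_v+C_v.$$

Both summands contain zero.

**LEMMA 4.2.** $\sum_v|R_v|\le T^{2(1+\alpha)}k^{72}$.

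PROOF: A component of a word involves at most $d^{(s+1)(D_j+1)}$ characters. Extension multiplies this number by $N^{o(1)}$. The components depend on $z$ only through $z_1,\dots,z_{j+3}$, and there are $k^3N^{o(1)}$ extensions of words. By (5) and the minimality of $D_j$,

$$|W_v|\le k^4|\Xi|^{j+3}k^{(1+\alpha)(m-j+16)}\le k^{(1+\alpha)(m+19)+4}.$$

The same count for $W_v^0$, together with Lemma 4.1, gives $|C_v|\le k^{(1+\alpha)(j+3)+23}$. Multiply these bounds by the number $k^{m-j}$ of nodes of level $j$, and sum over $j$. □

### 4.2. CONTRACTION AND COMPARISON

Fix a node $v$ of level $j$, and a functional $\mathcal E$ that is positive on $R_v$ and has $\mathcal E[1]=1$. All blocks in this subsection are blocks of $v$. We abbreviate $W=W_v$, $D=D_j$ and $\rho_B=\rho_B^{(j)}$.

On arrays with components in $V(R_v)$, define the semi-inner product

$$\langle g,h\rangle=\operatorname{avg}_{z,y}\mathcal E[g(z,y)h(z,y)],$$

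with seminorm $\|\cdot\|$. For arrays with components in $V(W)$, define also

$$|h|_B^2=\operatorname{avg}_{z,y}\mathcal E[\omega_Bh(z,y)^2],\qquad \Delta_B(h)=\|h-Jh\|+|Jh|_B.$$

By (1), these are seminorms, with $|h|_B\le\|h\|$ and $\Delta_B(h)\le2\|h\|$. For such $h$, the arrays $\Pi h$ and $h-\Pi h$ have components in $V(R_v)$ and are orthogonal.

An operator that acts only on the index $(z,y)$ obeys its usual Euclidean norm bound in both $\|\cdot\|$ and $|\cdot|_B$. The $U_i$ of any block preserve both seminorms, since they permute the components and multiply them by signs.

**LEMMA 4.3.** *If $h$ is a linear combination of words, then $\Delta_B(M_Bh)\le\nu\Delta_B(h)$. The same holds for $M_B^{\mathsf T}$.*

PROOF: Write $\Delta=\Delta_B$ and $E=H-J_0$. We first bound the factors that occur when $M_Bh$ is expanded. Their inputs and outputs will be linear combinations of extensions of words, and so have components in $V(W)$. Let $g$ be such an input and put $f=Jg$.

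First, $\Delta(J_0g)\le\Delta(g)$ and $\Delta(Eg)\le\lambda\Delta(g)$.

Second, $\|U_if-f\|^2=2|f|_B^2$, where $U_if$ has components in $V(W+W_v^0)$. Hence $\|U_ig-g\|\le2\Delta(g)$, and so $\Delta(U_ig)\le5\Delta(g)$.

Third, suppose that $g=J_0g$. Put $g'=G\Pi Gg$ and $a=\lambda^s\Delta(g)$. The bias of $\Gamma_1$ and Lemma 4.1(i) give

$$\|Gg-f\|\le\lambda^s\|g-f\|,\qquad \|\Pi f-\beta_Bf\|^2=\mathcal E[\beta_B\omega_Bf^2]\le\lambda^{2s}|f|_B^2.$$

Thus $\|g'-\beta_Bf\|\le a$ and $\|g'-\Pi f\|\le2a$. The first inequality implies $\|g'-Jg'\|\le a$. The second implies $\|g'-\Pi g'\|\le2a$, because $g'-\Pi g'$ is orthogonal to $\Pi(g'-f)$. Therefore $|Jg'|_B=\|Jg'-\Pi Jg'\|\le3a$, and

$$\Delta(G\Pi Gg)\le4\lambda^s\Delta(g).$$

Now write each of the $s+1$ factors $H$ of $M_B$ as $J_0+E$. Group the terms by the positions of their first and last $J_0$. A term with at most one $J_0$ contains at least $s$ factors $E$. Every other group contains a product

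$$J_0U_iHU_{i+1}\cdots HU_{i'}J_0=(G\Pi G)^{i'-i+1}J_0.$$

To see this identity, fix the translations used by the factors $H$. The coordinates of $y$ read by $U_i,\dots,U_{i'}$ are then independent and uniform in $Y$, and the average of each $U$ over its coordinate is $G\Pi G$.

There are at most $(s+2)^2$ groups, and each multiplies $\Delta$ by at most $4\cdot5^s\lambda^s$. For large $N$ the sum of these factors is at most $\lambda^{s-1}=\nu$. The proof for the transpose is identical. □

Since $\Delta_B(1)\le1$, it follows that

$$(6)\qquad \Delta_B(M_B^i1)\le\nu^i\quad(i\le D+1),\qquad |\rho_B|_B\le\nu^D.$$

**LEMMA 4.4.** *Let $e=M_B1-1$ or $e=M_B^{\mathsf T}1-1$. If $f$ and the components of $g$ lie in $V(W)$, then*

$$|\langle g,ef\rangle|\le s^2\Delta_B(g)\,|f|_B.$$

PROOF: Each component of $e$ is an average, over walks, of $\chi-1$, where $\chi=\chi_1\cdots\chi_s$ is the product of the signs met by the walk. When the starting index is uniform, each $\chi_i$ has mean $\beta_B$. The partial products in

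$$1-\chi=\sum_i(1-\chi_i)\chi_{i+1}\cdots\chi_s$$

belong to $V(W_v^0)$. The triangle and Cauchy–Schwarz inequalities therefore give

$$\|ef\|^2\le\operatorname{avg}\|(1-\chi)f\|^2\le2s^2|f|_B^2.$$

So $|\langle g-Jg,ef\rangle|\le s^2\|g-Jg\|\,|f|_B$. Since $1-\chi=(1-\chi)^2/2$, we also have

$$|\langle Jg,ef\rangle|=\tfrac12\big|\operatorname{avg}\langle(1-\chi)Jg,(1-\chi)f\rangle\big|\le s^2|Jg|_B|f|_B.$$

Add the two estimates. □

Take $f=JM_B^{i+1}1-JM_B^i1$, $g=(M_B^{\mathsf T})^i1$ and $e=M_B1-1$. Then $\langle g,ef\rangle=\|f\|^2$, and Lemmas 4.3 and 4.4 give

$$(7)\qquad \|JM_B^{i+1}1-JM_B^i1\|\le s^2\nu^i\qquad(i\le D).$$

We cannot afford an index set that contains the product of two fingerprints. Instead, we change one fingerprint into the other by adding a step at one end of the walk and removing a step at the other. Put

$$(8)\qquad \delta=\delta_j=4s^2k^6D\nu^D,\qquad\text{so that}\qquad\delta_j^2\le k^{j-m-3}.$$

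**LEMMA 4.5.** *Let $j\ge1$, let $P$ cover $B$, and let $O$ be any block of $v$. Then*

(i) $|\rho_P|_O\le|\rho_B|_O+2\delta$;

(ii) $\|\rho_B\|^2-\|\rho_P\|^2\le7s^2(|\rho_B|_P+\delta)^2$;

(iii) $\|\rho_B-\rho_P\|^2\le2(\|\rho_B\|^2-\|\rho_P\|^2)+\mathcal O(\delta^2)$.

PROOF: Let $e=M_B1-1$, and put $r_{i,l}=M_P^iM_B^le$ for $i+l\le D$. By Lemma 4.1(ii), $|\cdot|_B\le k^3|\cdot|_P$, and so $\Delta_B\le k^3\Delta_P$.

By Lemma 4.3, the word $g=(M_B^{\mathsf T})^l(M_P^{\mathsf T})^i1$ therefore has $\Delta_B(g)\le k^3\nu^{i+l}$. For $f\in V(W)$, Lemma 4.4 gives

$$(9)\qquad |\langle r_{i,l},f\rangle|=|\langle g,ef\rangle|\le s^2k^3\nu^{i+l}|f|_B.$$

Taking $f=Jr_{i,l}$ shows that $\|Jr_{i,l}\|\le s^2k^3\nu^{i+l}$. With (6), this gives $\|r_{0,l}\|\le(s^2k^3+2)\nu^l$. Also $\Delta_P(r_{i,l})\le2\nu^i\|r_{0,l}\|$ by Lemma 4.3. Consequently

$$\|r_{i,l}\|\le\|Jr_{i,l}\|+\Delta_P(r_{i,l})\le4s^2k^3\nu^{i+l}.$$

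Put $h_i=M_P^iM_B^{D-i}1$. Then $Jh_0=\rho_B$, $Jh_D=\rho_P$, and

$$(10)\qquad h_{i+1}=M_Ph_i-r_{i+1,D-i-1},\qquad \|r_{i+1,D-i-1}\|\le\delta/D.$$

Neither $M_P$ nor $J$ increases $|\cdot|_O$ on words, and $\|h_0-\rho_B\|\le\delta$ by (6). This proves (i).

Let $a=|\rho_B|_P$. By Lemma 4.3 and (10),

$$\Delta_P(h_0)\le a+\delta,\qquad \Delta_P(h_{i+1})\le\tfrac12\Delta_P(h_i)+2\delta/D.$$

Hence $\sum_{i<D}\Delta_P(h_i)\le2a+6\delta$. For $f\in V(W)$ we have

$$\langle M_Ph_i-h_i,f\rangle=\langle h_i,(M_P^{\mathsf T}1-1)f\rangle.$$

Sum (10) over $i$. Apply Lemma 4.4 to these terms and (9) to the remainders, to obtain

$$(11)\qquad |\langle\rho_B-\rho_P,f\rangle|\le7s^2(a+\delta)|f|_P.$$

Since $|\rho_P|_P\le\delta$, the choice $f=\rho_B+\rho_P$ proves (ii).

Finally, let $t=\|\rho_B-\rho_P\|$. Then $a\le t+\delta$, and (11) with $f=\rho_P$ gives

$$t^2=\|\rho_B\|^2-\|\rho_P\|^2-2\langle\rho_B-\rho_P,\rho_P\rangle\le\|\rho_B\|^2-\|\rho_P\|^2+14s^2(t+2\delta)\delta.$$

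The last term is at most $t^2/2+\mathcal O(\delta^2)$, which proves (iii). □

## 5. GROWTH OF THE ERROR AND THE COMPLEXITY OF THE PROBLEM

### 5.1. GROWTH OF THE ERROR

Let $x^*$ list the values that the program actually writes. Let $\varphi_t(x)$ indicate that $x_t$ differs from the result of applying instruction $t$ to the labels it reads.

**LEMMA 5.1.** *If $\mathcal E[1]=1$ and $\mathcal E$ is positive on every $R_v$, then*

$$\mathcal E\big[[x_T\ne x_T^*]\big]\le k\sum_{t=1}^T\mathcal E[\varphi_t]+\tfrac12.$$

PROOF: Every $V(R_v)$ is invariant under translation of $x$. We may therefore translate $\mathcal E$ and the $\varphi_t$ by $x^*$. After this, $x_t=1$ means that value $t$ is wrong. For a node $v$ of level $j$, define

$$e_v=\big|\rho^{(j)}_{B_v}\big|_{B'_v}.$$

Thus $e_v^2$ measures the event that the memory is right before the window and wrong after it.

*Leaves.* Let $v$ be instruction $t$. If all labels in $B_v$ vanish and $\varphi_t=0$, then all labels in $B'_v$ vanish. Hence $\omega_{B'_v}\le\varphi_t+\Lambda^2\omega_{B_v}$ pointwise. This inequality involves at most four variables, so (R1) and (1) apply.

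Write $\rho=\rho^{(0)}_{B_v}$. The form $f\mapsto\mathcal E[\varphi_tf^2]$ is positive semidefinite on $V(W_v)$, and $\rho$ is a convex combination of characters from that space. So $\mathcal E[\varphi_t\rho^2]\le\mathcal E[\varphi_t]$. With (6), we obtain

$$(12)\qquad e_v^2\le\mathcal E[\varphi_t]+\delta_0^2.$$

*Other nodes.* Let $v$ have level $j\ge1$, and write $\rho_B=\rho_B^{(j)}$ and $\delta=\delta_j$. Since $D_j\le D_{j-1}$, inequality (7) at the child $c$ gives

$$|\rho_{B_c}|_{B'_c}\le e_c+2s^2\nu^{D_j}\le e_c+\delta.$$

Now work at $v$. By Lemma 4.1(iii), (6), (4) and Lemma 4.5(i),

$$|\rho_{P_{c-1}}|_{P_c}\le\delta+|\rho_{P_{c-1}}|_{B'_c}\le3\delta+|\rho_{B_c}|_{B'_c}\le e_c+4\delta.$$

Apply Lemma 4.5(ii) to each pair $P_{c-1},P_c$ and add. The left sides telescope:

$$\|\rho_{P_0}\|^2-\|\rho_{P_k}\|^2\le7s^2\sum_{c=1}^k(e_c+5\delta)^2.$$

Since $P_k$ covers $B'_v$, we also have

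$$e_v\le\|\rho_{P_0}-\rho_{P_k}\|+k^3|\rho_{P_k}|_{P_k}\le\|\rho_{P_0}-\rho_{P_k}\|+\delta.$$

Lemma 4.5(iii) now gives a constant $L\ge1$, depending only on $s$, with

$$(13)\qquad e_v^2\le L\Big(\sum_{c=1}^ke_c^2+k\delta_j^2\Big).$$

*The root.* There are $k^{m-j}$ nodes of level $j$. By (8), their terms $k\delta_j^2$ add up to at most $k^{-2}$. So (12) and (13) give, at the root $v$,

$$e_v^2\le L^m\Big(\sum_t\mathcal E[\varphi_t]+(m+1)k^{-2}\Big).$$

Here $B_v$ consists of zeros. Its fingerprint is therefore $1$, and $e_v^2=\mathcal E[\omega_{B'_v}]$. As $x_T$ is a label of $B'_v$, Lemma 4.1(i) gives $\mathcal E[x_T]\le\Lambda^{m+3}e_v^2$. For large $N$ we have $\Lambda^{m+3}L^m\le k$ and $(m+1)/k\le1/2$, which proves the lemma. □

### 5.2. THE CENTRED PROBLEM AND ITERATION COMPLEXITY

PROOF OF THEOREM 1.1: Put

$$n_0=\sum_v|R_v|,\qquad n=n_0+(T+1)^2,\qquad \Phi=1-x_T+\sum_{t=1}^T\varphi_t.$$

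Let $X$ have one diagonal block indexed by each $R_v$, followed by $(T+1)^2$ scalar blocks. Impose the following linear equations.

1. Entries outside the blocks are zero.
2. In the blocks indexed by the $R_v$, the entry $(u,u')$ depends only on $u+u'$, with the same value in all blocks. It equals $1$ when $u+u'=0$. Call this entry $\mathcal E[\chi_{u+u'}]$.
3. Every scalar block equals $2\mathcal E[\Phi]/(T+1)$.

The characters of $\Phi$ occur in the leaf blocks, so the last condition is a linear equation in $X$. Extend $\mathcal E$ by zero to the characters that do not occur.

Choose one representative entry for each nonzero sum $u+u'$. The equations express every other entry, up to symmetry, in terms of the representatives. They are therefore linearly independent. After clearing denominators, their coefficients are integers of size $\mathcal O(T)$, and hence at most $n$.

The uniform average over $x$ has identity moment matrices. It gives the value $1/2$ to $1-x_T$ and to each $\varphi_t$, so it gives the value $1$ to each scalar block. Thus $X=I$ is feasible, and the problem is centred.

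For any feasible $X$, the functional $\mathcal E$ is positive on every $R_v$, and

$$\operatorname{tr}X=n_0+2(T+1)\mathcal E[\Phi].$$

Positivity at the leaves gives $\mathcal E[\varphi_t]\ge0$ and $\mathcal E[1-x_T]\ge0$.

If the circuit outputs $1$, evaluation at $x^*$ defines a feasible $X$ with $\mathcal E[\Phi]=0$. The optimal value is then $n_0$.

If the circuit outputs $0$, Lemma 5.1 gives

$$k\,\mathcal E[\Phi]\ge1-\mathcal E[x_T]+k\sum_t\mathcal E[\varphi_t]\ge\tfrac12.$$

The optimal value is then at least $n_0+(T+1)/k\ge n_0+2$.

By Lemma 4.2 and the bounds $T\le k^2N$ and $k\le N^{2\alpha}$, we have $n=\mathcal O(N^{2+160\alpha})$. Choose $\alpha\le\eta/160$. Circuits below the resulting constant size threshold are evaluated directly and mapped to fixed instances.

It remains to bound the cost of the construction, which never uses $x^*$. The fields involved have polylogarithmic size and can be tabulated. The code and its certificate take $\mathcal O(\log\log N)$ rounds of operations on tables of polynomial size. Each element of $W_v$ is specified by $\mathcal O(\log N)$ bits and is a sum of $\mathcal O(\log N)$ tabulated vectors. So all the $R_v$ can be listed in parallel, and equal sums can be identified by sorting. Together with Lemma 2.2, this takes polylogarithmic parallel time and polynomial work. □

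PROOF OF COROLLARY 1.2: Apply Theorem 1.1 with $\eta/\sigma$ in place of $\eta$. Run the assumed solver and compare its estimate with $n_0+1$. Depths add, which proves (i) and (ii).

For (iii), recompute each bit of the instance when the solver reads it. A uniform circuit of polylogarithmic depth can be evaluated in polylogarithmic space, so this does not affect the bound.

For the last assertion, such a method has parallel time $n^{1/2-\gamma+o(1)}$. Apply (i) with $\sigma=1/2-3\gamma/4$ and $\eta=\gamma/2$. □

## 6. CONCLUSION

A centred semidefinite problem of order $\mathcal O(N^{2+\eta})$ can carry an arbitrary computation of $N$ gates, and $\mathcal O(\log N)$ large updates reveal its result. Hence a kernel function whose iterations are efficiently parallel cannot lower the exponent $1/2$ for semidefinite optimisation, unless every circuit admits a polynomial parallel speed-up. Under that hypothesis, an explanation of the small iteration counts seen in practice must use properties of the instances.

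The result is asymptotic, its constants are very large, and it does not address factors $n^{o(1)}$. The proof uses positive semidefinite blocks of polynomial order in an essential way. We leave open whether Theorem 1.1, for circuits of unrestricted width, holds with linear optimisation in place of semidefinite optimisation.
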